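\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,times,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{A One-Martingale Proof for Nonsmooth Stochastic ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ouyang, He and Gray that the stochastic Alternating Direction Method of Multipliers (ADMM) converges at rate $O(1/\sqrt t)$ in objective value and feasibility violation, in expectation and with high probability. Two optimality conditions show that the error is at most the claimed rate plus the average of a single martingale difference sequence. Taking the mean gives the expectation bound with its original constants. One Chernoff bound gives the probability bound in a stronger form: the factor $1+\Omega/2+2\sqrt{2\Omega}$ becomes $1+\sqrt{2\Omega}$, and the failure probability $2e^{-\Omega}$ becomes $e^{-\Omega}$.
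\end{abstract}

\section{Introduction}
ADMM \cite{glowinski,gabay} handles a linear constraint between two blocks of variables by updating the blocks in turn and then correcting a multiplier. Its classical theory and applications are surveyed in \cite{boyd}, and an ergodic $O(1/t)$ rate was obtained through variational inequalities in \cite{he,wang}. Ouyang, He and Gray \cite{ohg} (see also \cite{ohtg}) introduced a version that sees one objective only through sampled subgradients. Their main theorem bounds the objective gap and the feasibility violation together, by a proof in two stages. The first stage derives a variational inequality with a free multiplier, averages it, and maximizes over a ball of multipliers. Later analyses of stochastic ADMM variants keep the free multiplier \cite{aybat,deng}. The second stage follows the analysis of stochastic mirror descent \cite{njls}. It splits the random error into a sum linear in the noise and a sum of squared norms, bounds their tails separately, and takes a union bound. This split persists in more recent work \cite{parletta,eldowa}. Liu et al.\ \cite{liu}, who allow unbounded domains, instead carry both sums in one weighted moment generating function. We show that the theorem of \cite{ohg} needs neither the free multiplier nor any tail estimate for the sum of squares.

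\subsection{Stochastic Setting for ADMM}
As in \cite{ohg}, the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\X,\;y\in\Y}\ \theta_1(x)+\theta_2(y)\quad\text{s.t. } Ax+By=b,
\qquad \theta_1(x)\equiv\E_\xi\,\theta_1(x,\xi).
\end{equation}
Here $\X\subset\mathbb R^{d_1}$ is compact and convex, $\Y\subset\mathbb R^{d_2}$ is closed and convex, and $\theta_1,\theta_2$ are real-valued convex functions. We fix a solution $u_*=(x_*,y_*)$, which is assumed to exist. The samples $\xi_1,\xi_2,\dots$ are independent copies of $\xi$. The sampled subgradient $\theta_1'(x,\xi)$ is unbiased: its mean is a subgradient of $\theta_1$ at $x$.

\subsection{Our Contributions}
We prove both parts of \cite[Theorem 1]{ohg} with the same algorithm, stepsizes and assumptions. There are two simplifications.

The main one is probabilistic. The sum of squared norms arises when Young's inequality is applied along each sample path, which turns a quantity of size $\|g\|$ into one of size $\|g\|^2$, where $g$ is the sampled subgradient. We keep the quantity whole (it is $Z_k$ in \eqref{eq:Z}) and use Young's inequality only to bound its conditional mean. Its fluctuations are then sub-Gaussian. This removes the noise decomposition, the second tail estimate and the union bound, and with them the term linear in $\Omega$. The two bounds we use on $Z_k$ have close analogues in scale-free online learning \cite{orabona}. We have not seen them used in this way for concentration.

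The second is algebraic. The last multiplier is proportional to the constraint residual of the averaged iterates. We retain its squared norm in the telescoping sum, where \cite{ohg} discards the corresponding term, and it supplies the feasibility bound directly. No monotone operator, averaged multiplier or maximization over multipliers is needed. The ingredients of this step are known. Our potential is the Lyapunov function of \cite[Appendix A]{boyd} with the optimal multiplier replaced by zero; compare the objective bound of \cite[Theorem 1]{wang}. Ergodic feasibility is obtained by telescoping the dual update in, for example, \cite{davis,yu}.

The proof uses no result of these papers. The one concentration estimate it needs is proved in Section \ref{sec:mgf}.

\subsection{Notations}
Norms are Euclidean, and $\E_{k-1}$ is expectation given $\xi_1,\dots,\xi_{k-1}$. For $u=(x,y)$ let $\theta(u)\equiv\theta_1(x)+\theta_2(y)$. Let $D_\X>0$ be the diameter of $\X$, and let $D_{y_*,B}\equiv\|B(y_0-y_*)\|$. The averages of the iterates are those of \cite{ohg} (see Remark \ref{rem:averages}):
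\[
\bar x_t\equiv\frac1t\sum_{k=1}^t x_k,\qquad
\bar y_t\equiv\frac1t\sum_{k=1}^t y_k,\qquad
\bar u_t\equiv\Big(\frac1t\sum_{k=1}^{t}x_{k-1},\ \bar y_t\Big).
\]
For $\rho>0$, the error and the two terms of the rate are
\begin{gather*}
\Err_t\equiv\theta(\bar u_t)-\theta(u_*)+\rho\|A\bar x_t+B\bar y_t-b\|,\\
M_1(t)\equiv\frac{\sqrt2\,D_\X M}{\sqrt t},\qquad
M_2(t)\equiv\frac{\beta D_{y_*,B}^2+\rho^2/\beta}{2t},
\end{gather*}
where $\beta>0$ is the penalty parameter and $M>0$ is the constant in the assumptions below.

\subsection{Assumptions}
The expectation bound uses only the first of the following two conditions.

\begin{assumption}\label{as:moment}
$\E\|\theta_1'(x,\xi)\|^2\le M^2$ at every $x\in\X$.
\end{assumption}

\begin{assumption}\label{as:tail}
$\E\exp\{\|\theta_1'(x,\xi)\|^2/M^2\}\le e$ at every $x\in\X$.
\end{assumption}

\section{Stochastic ADMM Algorithm}
Alg.~\ref{alg} is the method of \cite{ohg}. As is implicit there, the minimum in Line 2 is assumed to be attained, and all choices are measurable.

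\begin{algorithm}[h]
\caption{\textsf{Stochastic ADMM} \cite{ohg}}\label{alg}
\begin{algorithmic}
\STATE 0. Fix $x_0\in\X$, $y_0$, and $\lambda_0=0$.
\FOR{$k=1,2,\ldots$, with $g_k\equiv\theta_1'(x_{k-1},\xi_k)$,}
\STATE 1. $x_k\leftarrow\arg\min_{x\in\X}\big\{\langle g_k,x\rangle+\frac\beta2\|Ax+By_{k-1}-b-\lambda_{k-1}/\beta\|^2+\frac1{2\eta_k}\|x-x_{k-1}\|^2\big\}$.
\STATE 2. $y_k\leftarrow\arg\min_{y\in\Y}\big\{\theta_2(y)+\frac\beta2\|Ax_k+By-b-\lambda_{k-1}/\beta\|^2\big\}$.
\STATE 3. $\lambda_k\leftarrow\lambda_{k-1}-\beta(Ax_k+By_k-b)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use Lines 1 and 2 only through the first-order optimality condition: if $z^+$ minimizes $f+\phi$ on a convex set, with $f$ convex and $\phi$ differentiable, then $\langle\nabla\phi(z^+),z^+-z\rangle\le f(z)-f(z^+)$ for all $z$ in that set.

\section{Main Results of Convergence Rates}
From now on $\eta_k=D_\X/(M\sqrt{2k})$, and $\rho>0$ and $t\ge1$ are arbitrary. The $k$th sample enters the analysis through one scalar $Z_k$:
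\begin{equation}\label{eq:Z}
Z_k\equiv\max_{x\in\X}\Big\{\langle g_k,x_*-x\rangle-\frac{\|x-x_{k-1}\|^2}{2\eta_k}\Big\},
\qquad
S_t\equiv\sum_{k=1}^t\big(Z_k-\E_{k-1}Z_k\big).
\end{equation}
Dropping the square bounds $Z_k$ from above, and choosing $x=x_{k-1}$ bounds it from below. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:size}
|Z_k|\le D_\X\|g_k\|.
\end{equation}
Under Assumption \ref{as:moment}, $Z_k$ is therefore integrable and $S_t$ is a martingale with mean zero. The following lemma bounds the error in terms of this martingale alone.

\begin{lemma}\label{lem:path}
Under Assumption \ref{as:moment}, almost surely
\[
\Err_t\le M_1(t)+M_2(t)+S_t/t.
\]
\end{lemma}

The two parts of the theorem come from the mean and the tail of $S_t$.

\begin{theorem}\label{thm:main}
The iterates of Alg.~\ref{alg} satisfy the following bounds.
\begin{enumerate}[(i)]
\item Under Assumption \ref{as:moment}, $\ \E[\Err_t]\le M_1(t)+M_2(t)$.
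\item Under Assumptions \ref{as:moment} and \ref{as:tail}, for every $\Omega>0$,
\[
\Prob\Big\{\Err_t>\big(1+\sqrt{2\Omega}\big)M_1(t)+M_2(t)\Big\}\le e^{-\Omega}.
\]
\end{enumerate}
\end{theorem}

Part (i) is \cite[Theorem 1(i)]{ohg}. Part (ii) implies \cite[Theorem 1(ii)]{ohg}, which has a larger threshold and a larger failure probability:
\[
\Prob\Big\{\Err_t>\big(1+\tfrac12\Omega+2\sqrt{2\Omega}\big)M_1(t)+M_2(t)\Big\}\le 2e^{-\Omega}.
\]

\begin{remark}\label{rem:averages}
In $\Err_t$ the objective uses $x_0,\dots,x_{t-1}$ and the residual uses $x_1,\dots,x_t$. This is the convention of the proof in \cite{ohg}, where $\bar x_t$ is the first block of the primal-dual average $\bar w_t$. The theorem would be false with the first block of $\bar u_t$ in the residual. For instance, take $\X=[0,1]$, $\Y=\{0\}$, $\theta_1=\theta_2=0$, $A=2$, $B=b=0$ and $x_0=M=\beta=\rho=t=1$. Part (i) would then read $2\le\sqrt2+\frac12$.
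\end{remark}

\subsection{Extension: A Common Average}
Objective and residual can be measured at the same point at a cost of lower order.

\begin{corollary}\label{cor:common}
Theorem \ref{thm:main} remains true if $\bar u_t$ is replaced by $(\bar x_t,\bar y_t)$ and $M_2(t)$ by $M_2(t)+D_\X M/t$.
\end{corollary}

\section{Summary and Future Work}
The convergence theorem for nonsmooth stochastic ADMM follows from one telescoping sum and one martingale, and the shorter argument gives a Gaussian tail. We have not treated the strongly convex and smooth extensions in \cite{ohg}. The estimate \eqref{eq:size} involves the whole sampled subgradient, so a natural next question is whether an equally short argument gives deviations that scale with the noise level alone.

\section{Appendix}

\subsection{A Moment Generating Function Bound}\label{sec:mgf}
Estimates of the following kind, and their proofs by power series and symmetrization, are standard; see \cite[Section 2.5]{vershynin}. The case $\E W=0$ is used in \cite{njls,ohg}.

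\begin{lemma}\label{lem:mgf}
If $\E e^{W^2}\le e$, then $\E e^{\gamma(W-\E W)}\le e^{\gamma^2}$ for all real $\gamma$.
\end{lemma}

\begin{proof}
Integrating $v\le e^{v-1}$ repeatedly from $0$ gives $v^n/n!\le e^{v-1}$ for $v\ge0$ and $n\ge1$. Hence $\E W^{2n}\le n!$. Using in turn Jensen's inequality, the AM--GM inequality, this moment bound and $(2n)!\ge2^n(n!)^2$,
\[
\E e^{\gamma(W-\E W)}\le\E e^{\gamma W}\,\E e^{-\gamma W}\le\big(\E\cosh\gamma W\big)^2
\le\Big(\sum_{n\ge0}\frac{n!\,\gamma^{2n}}{(2n)!}\Big)^2\le e^{\gamma^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}
\begin{proof}
Put
\[
p_k\equiv A(x_k-x_*),\qquad q_k\equiv B(y_k-y_*),\qquad s_k\equiv-\lambda_k/\beta,\qquad h_k\equiv\|x_k-x_*\|^2.
\]
Since $Ax_*+By_*=b$ and $s_0=0$, Line 3 gives $s_k=s_{k-1}+p_k+q_k$ and $s_t=t(A\bar x_t+B\bar y_t-b)$.

The optimality conditions of Lines 1 and 2, tested at $x_*$ and $y_*$, give
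\begin{align}
\beta\langle s_{k-1}+p_k+q_{k-1},\,p_k\rangle
&\le\Big\langle g_k+\frac{x_k-x_{k-1}}{\eta_k},\,x_*-x_k\Big\rangle
\le Z_k+\frac{h_{k-1}-h_k}{2\eta_k},\label{eq:x}\\
\beta\langle s_k,q_k\rangle&\le\theta_2(y_*)-\theta_2(y_k).\label{eq:y}
\end{align}
The last step in \eqref{eq:x} uses $2\langle x_k-x_{k-1},x_*-x_k\rangle=h_{k-1}-h_k-\|x_k-x_{k-1}\|^2$ and the choice $x=x_k$ in \eqref{eq:Z}. Next, maximizing over all of $\mathbb R^{d_1}$ in \eqref{eq:Z} gives $Z_k\le\langle g_k,x_*-x_{k-1}\rangle+\eta_k\|g_k\|^2/2$. By unbiasedness and Assumption \ref{as:moment},
\begin{equation}\label{eq:mean}
\E_{k-1}Z_k\le\theta_1(x_*)-\theta_1(x_{k-1})+\eta_kM^2/2.
\end{equation}

With $V_k\equiv\|s_k\|^2+\|q_k\|^2$, expanding squares and using $s_k-q_k=s_{k-1}+p_k$ gives
\begin{align*}
2\langle s_{k-1}+p_k+q_{k-1},\,p_k\rangle&=\|s_{k-1}+p_k\|^2-V_{k-1}+\|q_{k-1}+p_k\|^2,\\
2\langle s_k,q_k\rangle&=V_k-\|s_{k-1}+p_k\|^2.
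\end{align*}
So the left sides of \eqref{eq:x} and \eqref{eq:y} add up to at least $\frac\beta2(V_k-V_{k-1})$. Summing \eqref{eq:x}, \eqref{eq:y} and \eqref{eq:mean} over $k=1,\dots,t$ and using the convexity of $\theta$, we get
\begin{equation}\label{eq:sum}
t\big[\theta(\bar u_t)-\theta(u_*)\big]+\frac\beta2(V_t-V_0)
\le S_t+\sum_{k=1}^t\frac{h_{k-1}-h_k}{2\eta_k}+\sum_{k=1}^t\frac{\eta_kM^2}2 .
\end{equation}

Each of the last two sums is at most $D_\X M\sqrt{t/2}=tM_1(t)/2$. For the second this follows from $\sum_{k\le t}k^{-1/2}\le2\sqrt t$. For the first, $0\le h_k\le D_\X^2$ and $1/\eta_k$ increases, so with $1/\eta_0\equiv0$,
\[
\sum_{k=1}^t\frac{h_{k-1}-h_k}{2\eta_k}
\le\sum_{k=1}^t\frac{h_{k-1}}2\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)
\le\frac{D_\X^2}{2\eta_t}=D_\X M\sqrt{t/2}.
\]
Finally, $V_0=D_{y_*,B}^2$ and
\[
\frac\beta2V_t\ge\frac\beta2\|s_t\|^2\ge\rho\|s_t\|-\frac{\rho^2}{2\beta}
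=t\rho\|A\bar x_t+B\bar y_t-b\|-\frac{\rho^2}{2\beta}.
\]
Substituting in \eqref{eq:sum} and dividing by $t$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
(i) Take expectations in Lemma \ref{lem:path} and use $\E S_t=0$.

(ii) By \eqref{eq:size} and Assumption \ref{as:tail}, Lemma \ref{lem:mgf} applies to $W=Z_k/(D_\X M)$ conditionally on $\xi_1,\dots,\xi_{k-1}$. Conditioning successively gives $\E\exp\{\gamma S_t/(D_\X M)\}\le e^{t\gamma^2}$. Markov's inequality with $\gamma=\sqrt{\Omega/t}$ then yields
\[
\Prob\big\{S_t/t>\sqrt{2\Omega}\,M_1(t)\big\}
=\Prob\Big\{\frac{S_t}{D_\X M}>2\sqrt{t\Omega}\Big\}
\le e^{t\gamma^2-2\gamma\sqrt{t\Omega}}=e^{-\Omega}.
\]
Lemma \ref{lem:path} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:common}}
\begin{proof}
By Assumption \ref{as:moment} and Jensen's inequality, $\theta_1$ has a subgradient of norm at most $M$ at every point of $\X$, so it is $M$-Lipschitz there. The first block of $\bar u_t$ lies at distance $\|x_t-x_0\|/t\le D_\X/t$ from $\bar x_t$. Hence $\theta(\bar x_t,\bar y_t)\le\theta(\bar u_t)+D_\X M/t$ on every sample path.
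\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{glowinski} R. Glowinski and A. Marroco, ``Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires,'' \emph{RAIRO Analyse Num\'erique}, vol.~9, 1975.

\bibitem{gabay} D. Gabay and B. Mercier, ``A dual algorithm for the solution of nonlinear variational problems via finite element approximation,'' \emph{Computers \& Mathematics with Applications}, vol.~2, 1976.

\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Foundations and Trends in Machine Learning}, vol.~3, 2011.

\bibitem{he} B. He and X. Yuan, ``On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method,'' \emph{SIAM Journal on Numerical Analysis}, vol.~50, 2012.

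\bibitem{wang} H. Wang and A. Banerjee, ``Online alternating direction method,'' in \emph{ICML}, 2012, arXiv:1206.6448.

\bibitem{ohg} H. Ouyang, N. He, and A. Gray, ``Stochastic ADMM for nonsmooth optimization,'' arXiv:1211.0632, 2012.

\bibitem{ohtg} H. Ouyang, N. He, L. Tran, and A. Gray, ``Stochastic alternating direction method of multipliers,'' in \emph{ICML}, PMLR 28(1), pp.~80--88, 2013.

\bibitem{aybat} N. S. Aybat, Z. Wang, T. Lin, and S. Ma, ``Distributed linearized alternating direction method of multipliers for composite convex consensus optimization,'' arXiv:1512.08122, 2015.

\bibitem{deng} W. Deng, H. Song, H. Wang, and J. Yang, ``Faster stochastic ADMM for nonsmooth composite convex optimization in Hilbert space,'' arXiv:2603.09447, 2026.

\bibitem{njls} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM Journal on Optimization}, vol.~19, 2009.

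\bibitem{parletta} D. A. Parletta, A. Paudice, M. Pontil, and S. Salzo, ``High probability bounds for stochastic subgradient schemes with heavy tailed noise,'' arXiv:2208.08567, 2022, Appendix C.1.

\bibitem{eldowa} K. Eldowa and A. Paudice, ``General tail bounds for non-smooth stochastic mirror descent,'' arXiv:2312.07142, 2023.

\bibitem{liu} Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen, ``High probability convergence of stochastic gradient methods,'' arXiv:2302.14843, 2023.

\bibitem{orabona} F. Orabona and D. P\'al, ``Scale-free online learning,'' \emph{Theoretical Computer Science}, vol.~716, 2018.

\bibitem{davis} D. Davis and W. Yin, ``Convergence rate analysis of several splitting schemes,'' arXiv:1406.4834, 2014.

\bibitem{yu} H. Yu and M. J. Neely, ``A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs,'' \emph{SIAM Journal on Optimization}, vol.~27, 2017.

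\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
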